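# Neither Rich nor Lazy: An Exponential Advantage of Intermediate Feature Learning Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are observed to generalize best when the feature learning strength (FLS), set by the initialization scale, takes an intermediate value. We prove that this effect can decide whether a task is learned at all. We study two-layer ReLU networks, with both layers trained by gradient flow on the logistic loss, on a mixture of five isotropic Gaussians in $\mathbb R^d$. In an explicit window of scales, $\mathrm{polylog}(d)$ samples suffice for vanishing test error. Below and above the window, the network still interpolates. Yet it gains almost nothing over a constant classifier, even with $d^{1/15}$ samples and an oracle for early stopping. We locate both ends of the window up to polylogarithmic factors. It follows that a good scale transfers across widths, but that no task-independent rule can select it. The proof combines a hyperbolic contraction between neurons, which makes over-alignment irreversible, with a symmetry-breaking instability that develops only inside the window.

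## 1 Introduction

The scale of the initialization determines how much a network changes its features. Large scales give lazy, kernel-like training (Jacot et al., 2018; Chizat et al., 2019). Small scales give rich training, in which neurons align before the loss moves (Maennel et al., 2018; Min et al., 2024). Most theory compares these two limits, and it usually favors the rich one (Woodworth et al., 2020).

Yeom, Ha and Lee (2026) found that image classifiers prefer neither limit. Among networks that fit the training set, peak test accuracy is highest at an intermediate FLS, and the gain grows with the difficulty of the task. They attribute this to a trade-off between *over-alignment* and *over-fitting*. Their supporting theorem is an upper bound on the excess error for a two-component Gaussian mixture, under small initialization and orthogonal separability. An upper bound does not show that the true error is worse at both ends, and it does not say how much tuning can gain.

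**Contribution.** We study two questions, for the same network, loss and training algorithm.

> **Q1.** Can an intermediate FLS provably beat both the rich and the lazy regime, and by how much?
>
> **Q2.** Where does the good FLS lie, and can it be predicted from the width, dimension and sample size?

For **Q1**, we prove an exponential separation, by which we mean $\mathrm{polylog}(d)$ against $d^{\Omega(1)}$ samples. Let $\alpha$ be the initialization scale, $h$ the width and $n$ the sample size. Put $\gamma=\alpha^2h\sqrt d$ and $L=\log d$. On a mixture with signal strength $\varepsilon$, Theorem 4.4 gives the following phase diagram.

| FLS | Scale | Training risk | Test error |
|---|---|---|---|
| Strong | $\gamma\le\varepsilon/L^2$ | tends to $0$ | $\ge p-o(1)$ at all times |
| Intermediate | $L^6\varepsilon\le\gamma\le n\varepsilon/L^5$ | reaches $1/d$ | $o(1)$ |
| Weak | $\gamma\ge L^5n\varepsilon$ | reaches $1/d$ | $\ge p-o(1)$ at all times until then |

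Here $p$ and the error of the best constant classifier can both be made arbitrarily close to $1/3$. The lower bounds cover every earlier stopping time, so they concern peak test accuracy, as the experiments do. They also hold when the initial output is identically zero.

For **Q2**, the diagram shows that the good scales obey $\alpha^2\propto1/h$, with a prefactor that depends polynomially on the task. Two tasks with the same $n$, $d$ and $h$ can have disjoint windows (Corollary 4.6).

**Notation.** We write $\sigma(u)=u_+=\max\{u,0\}$, and $\Phi$ is the Gaussian CDF. Positive constants $c,C$ may change between lines and depend only on the fixed parameters $\beta,q,\delta$ below. Asymptotic notation refers to $d\to\infty$ and is uniform in everything else.

## 2 Related Work

**FLS and alignment.** Small-initialization dynamics are understood for orthogonally separable data (Phuong and Lampert, 2021; Min et al., 2024) and for orthogonal inputs (Boursier et al., 2022; Town et al., 2026). Alignment can also be harmful. Lyu et al. (2021) show that it can lead to a linear classifier with suboptimal margin. Boursier and Flammarion (2025) give a three-point regression problem on which it prevents interpolation, and our three hard clusters are inspired by their example. In our setting the risk does tend to zero, and the failure is statistical.

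**Feature learning and generalization.** One-sided separations are known in both directions. Feature learning can beat kernels (Wei et al., 2019; Daniely and Malach, 2020), and lazy training can beat rich training (Petrini et al., 2022). The closest two-sided result we know is that of Donhauser et al. (2022). They show that minimum-$\ell_r$-norm linear interpolators with $1<r<2$ can have faster rates than those with $r=1$ or $r=2$. That result concerns explicit norm minimization in linear models.

**Techniques.** Expanding weights in the training inputs is standard in the study of benign overfitting (Cao et al., 2022). Xu et al. (2024) use $\sqrt n$ imbalances in the initial activations to show that XOR clusters are learned from small initialization, with a fixed second layer. We borrow this source of asymmetry. Li et al. (2019) use competing easy and hard patterns to explain the effect of the learning rate. Lemma 4.1 is a one-sided version of the balancedness law for linear layers (Arora et al., 2018; Du et al., 2018). We also use the margin monotonicity argument of Lyu and Li (2020).

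## 3 Problem Formulation

### 3.1 Formulation

The network is $f(x)=\sum_{j=1}^hv_j\sigma(\langle w_j,x\rangle)$. Given $n$ i.i.d. examples, the training risk is
$$\widehat{\mathcal L}=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \ell(u)=\log(1+e^{-u}).$$
All parameters follow the gradient flow $\dot\theta\in-\partial\widehat{\mathcal L}(\theta)$, where $\partial$ is the Clarke subdifferential. Our results hold for every solution. We write $f_t$ for the network at time $t$, and set
$$\mathcal E(t)=\Pr(yf_t(x)\le0),\qquad t_\eta=\inf\{t:\widehat{\mathcal L}(t)\le\eta\}.$$

**Feature learning strength.** We set $w_j(0)=\alpha g_j$ and $v_j(0)=a_j\|w_j(0)\|$, where $g_j\sim\mathcal N(0,I_d)$ and $a_j\in\{\pm1\}$. Two schemes are covered.

- *Independent:* all $g_j$ and $a_j$ are independent, with uniform signs. This is the scheme of Yeom et al. (2026), with Gaussian entries.
- *Paired:* $h/2$ independent vectors are each used twice, with opposite signs. Then $f_0\equiv0$.

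A smaller value of $\gamma=\alpha^2h\sqrt d$ means stronger feature learning.

**Data model.** Fix $\beta,q\in(0,1/5]$ and orthonormal vectors $e_+,e_-,e_0$. Define
$$p=\frac{1-2q}3,\quad \varepsilon=d^{-\beta},\quad \kappa_+=L\varepsilon,\quad\kappa_-=L^3\varepsilon,\quad m=L(\kappa_+e_++\kappa_-e_-).$$
An input is a cluster mean plus noise $\xi\sim\mathcal N(0,I_d/d)$.

| Cluster | Mean | Label | Weight |
|---|---|---|---|
| Easy $E_y$, $y=\pm$ | $e_y/L$ | $y$ | $q$ each |
| Hard $H_k$, $k=\pm1$ | $\mu_k=m+k\sqrt\varepsilon\,e_0$ | $+1$ | $p$ each |
| Hard $H_0$ | $\mu_0=m$ | $-1$ | $p$ |

Inputs have norm $1+o(1)$, and the Bayes error is $e^{-\Omega(\varepsilon d)}$. The best constant classifier has error $p+q$. The hard clusters lie on a line with labels $+,-,+$, so a nonlinear rule is needed. Each hard mean has the same small inner product $\kappa_y$ with the mean of $E_y$.

**Assumption 3.1.** $L^{20}\le n\le\varepsilon^{-1/3}$ and $n^3\le h\le\exp(L^{3/2})$.

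### 3.2 Key definitions

Let $u_j=w_j/\alpha$ and $\rho_j=\|u_j\|/\sqrt d$. Define the preactivations $P_{ji}=\langle u_j,x_i\rangle$ and the residuals $r_i=1/(1+e^{y_if(x_i)})$. The flow preserves $v_j=a_j\|w_j\|$ (Du et al., 2018; Boursier et al., 2022). We multiply time by $\sqrt d/n$. Then, for almost every $t$,
$$f(x)=\frac\gamma h\sum_ja_j\rho_j\sigma(\langle u_j,x\rangle),\qquad \dot u_j=a_j\rho_j\sum_ir_iy_i\sigma'_{ji}x_i. \tag{1}$$
Here the measurable gate $\sigma'_{ji}\in[0,1]$ equals $\mathbf 1\{P_{ji}>0\}$ whenever $P_{ji}\ne0$.

Neuron $j$ is *active* on example $i$ if $P_{ji}>0$. The example is *own* for $j$ if $y_i=a_j$, and *foreign* otherwise. Cluster names also denote the corresponding sets of training indices.

**Definition 3.2 (Loads).** Let $\lambda_{ji}(t)=\int_0^t\rho_jr_i\sigma'_{ji}$, so that $u_j=g_j+a_j\sum_iy_i\lambda_{ji}x_i$. Write
$$\Lambda_j(I)=\sum_{i\in I}\lambda_{ji},\quad\Lambda_j=\Lambda_j([n]),\quad\Lambda_*=\max_j\Lambda_j,\quad R_i=\int_0^tr_i.$$

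**Definition 3.3 (Fields).** Let $\Sigma_j=\Lambda_j(H_1)+\Lambda_j(H_{-1})-\Lambda_j(H_0)$. The *common field* and the *signal field* of neuron $j$ are
$$z_j=a_j\big(\kappa_+\Lambda_j(E_+)-\kappa_-\Lambda_j(E_-)+\|m\|^2\Sigma_j\big),\qquad \varphi_j=a_j\varepsilon\big(\Lambda_j(H_1)-\Lambda_j(H_{-1})\big).$$

Up to noise, training shifts the preactivation of neuron $j$ on a fresh point of $H_k$ by $z_j+k\varphi_j$.

## 4 Theoretical Analysis

The two thresholds have a simple informal explanation, ignoring logarithms. Initial preactivations have order one, and fitting an example moves them by about $1/\gamma$. An easy cluster is fitted collectively, with total load $1/\gamma$, and creates a common field $\varepsilon/\gamma$. Hard examples are memorized individually, with total load $n/\gamma$, and can create a signal field $n\varepsilon/\gamma$. Learning needs the first field to be small and the second to be large.

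Lemmas 4.2 and 4.3 hold under Assumption 3.1, on an event of probability $1-\delta$ that does not depend on $\alpha$. The appendix contains the proofs.

### 4.1 Irreversible alignment under strong FLS

Our first lemma holds for any dataset. Let $\Pi$ project onto the span of the training inputs. Put $o_j=\Pi u_j/\|(I-\Pi)g_j\|$, assuming the denominator is nonzero.

**Lemma 4.1 (Hyperbolic contraction).** *Suppose that $a_j=a_l$ and that both neurons are active on all their own examples during $[t',t)$. Then, for every unit vector $e$,*
$$\big|\operatorname{arsinh}\langle o_j(t),e\rangle-\operatorname{arsinh}\langle o_l(t),e\rangle\big|\le\|o_j(t')-o_l(t')\|.$$

The bound does not deteriorate as the weights grow, and it assumes nothing about the foreign gates. Under strong FLS, the easy clusters enforce its hypothesis permanently.

**Lemma 4.2 (Gate collapse).** *If $\gamma\le\varepsilon/L^2$, every neuron is active on all its own examples at all times $t\ge L/(\varepsilon n)$. Moreover, $\widehat{\mathcal L}\to0$.*

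### 4.2 Specialization under intermediate FLS

For larger $\gamma$, the easy clusters are fitted before they can open many hard gates. Consider a positive neuron that starts active on slightly more examples of $H_1$ than of $H_{-1}$. It acquires a positive signal field, which activates further examples of $H_1$. This feedback amplifies a relative imbalance of $n^{-1/2}$ to constant order.

**Lemma 4.3 (Specialization).** *Let $L^6\varepsilon\le\gamma\le n\varepsilon/L^5$ and $\eta\in[1/d,1/10]$. Then $1/\gamma\le t_\eta<\infty$. For each $k=\pm1$, at least $ch$ positive neurons satisfy $k\varphi_j(t_\eta)\ge cn\varepsilon/\gamma$.*

### 4.3 Intermediate FLS vs. both extremes

**Theorem 4.4.** *Fix $\beta,q\in(0,1/5]$ and $\delta>0$. Let $d$ be sufficiently large, suppose Assumption 3.1 holds, and use either initialization scheme. With probability at least $1-\delta$, the following hold simultaneously for all $\alpha>0$ and all gradient flow solutions.*

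1. *If $\gamma\le\varepsilon/L^2$, then $\widehat{\mathcal L}\to0$, and $\mathcal E(t)\ge p-\delta$ for all $t\ge0$.*
2. *If $L^6\varepsilon\le\gamma\le n\varepsilon/L^5$, then $t_{1/d}<\infty$, and $\mathcal E(t_\eta)\le\delta$ for all $\eta\in[1/d,1/10]$.*
3. *If $\gamma\ge L^5n\varepsilon$, then $t_{1/d}<\infty$, and $\mathcal E(t)\ge p-\delta$ for all $t\le t_{1/d}$.*

Since $1/d<(\log2)/n$, all three networks classify the whole training set correctly at time $t_{1/d}$.

**Over-alignment.** In case 1, the positive neurons cannot divide $H_1$ and $H_{-1}$ among themselves. Training for longer never repairs this.

**Over-fitting.** In case 3, the hard examples are memorized before the feedback develops. The paired scheme shows that a large random initial output is not needed for this failure.

**Corollary 4.5 (Exponential separation).** *Let $\beta=1/5$ and $d^{1/5}\le h\le\exp(L^{3/2})$. For each $n\in[L^{20},d^{1/15}]$, the following hold with probability at least $1-\delta$. The scale $\gamma=L^6\varepsilon$ achieves $\mathcal E(t_{1/d})\le\delta$. Every $\gamma\le\varepsilon/L^2$ and every $\gamma\ge1$ has $\inf_{t\le t_{1/d}}\mathcal E(t)\ge p-\delta$.*

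Thus $\lceil\log^{20}d\rceil$ samples at an intermediate scale achieve what $d^{1/15}$ samples cannot achieve in either limit.

### 4.4 Transferring the optimal FLS

The phase diagram depends on the width only through $\alpha^2h$. A value of $\gamma$ in the window therefore works at every admissible width, and at every larger admissible sample size.

From their bound, Yeom et al. (2026) predict that the optimal output multiplier, which corresponds to $\alpha^2$, scales as $n^{-2}h^{-1}$. Our theorem agrees with the factor $h^{-1}$. The factor $n^{-2}$ does not carry over to our mixture, where it would eventually move any good scale into case 1. In fact, no formula works for all tasks.

**Corollary 4.6 (No task-independent rule).** *Let $L^{20}\le n\le d^{1/30}$, $n^3\le h\le\exp(L^{3/2})$ and $\eta\in[1/d,1/10]$. For any choice $\alpha=\alpha(n,d,h,\eta)$, there is $\beta\in\{1/10,1/5\}$ such that, with probability at least $1-\delta$, this choice has $\inf_{t\le t_\eta}\mathcal E(t)\ge p-\delta$, while another scale has $\mathcal E(t_\eta)\le\delta$.*

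## 5 Conclusion

An intermediate FLS can need exponentially fewer samples than both the rich and the lazy regime. This happens at equal training risk, and early stopping cannot replace tuning. Analyzing only the two limits can therefore suggest that a network fails on a task that it learns from very few samples.

**Limitation and future direction.** The mixture is constructed to exhibit the separation, and we do not claim that typical tasks show so large a gap. The exponents are not optimized, and the required dimension is far beyond practical values. Two transition zones of polylogarithmic width remain open. Case 3 stops at risk $1/d$, since much longer training may leave the lazy regime. Deeper networks and stochastic gradients are natural next steps.

# Appendix

## A Preliminaries

Put $\kappa=\kappa_-$ and $\omega=L/\sqrt d$. Assumption 3.1 implies, for every fixed $K$,
$$L^Kn^2\varepsilon\to0,\qquad L^K\omega/\varepsilon^2\to0,\qquad\varepsilon\le n^{-3},\qquad n/\varepsilon\le d^{4/15}.$$
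Also $\|m\|^2\le2L^8\varepsilon^2$. We use these relations without comment.

Let $P^0_{ji}=P_{ji}(0)$ and $J_a=\{j:a_j=a\}$, and let $\xi_i$ be the noise of $x_i$. Define
$$N_j^k(u)=\#\{i\in H_k:P^0_{ji}>-u\}.$$
Set $s=h^{-1/2}$ for the independent scheme and $s=0$ for the paired scheme. A statement about fresh noise holds for *most* $\xi$ if it fails with probability $o(1)$, given the data and the trajectory. The exceptional set may depend on $t$.

### A.1 The good event

**Lemma A.1.** *With probability at least $1-\delta$, the following hold for all indices and all $e\in\{e_+,e_-,e_0\}$.*

- **(G1)** $|E_y|\ge cn$, $|H_k|=pn+O(\sqrt n)$ and $|J_a|=h/2+O(h/n)$.
- **(G2)** The quantities $|\langle\xi_i,\xi_l\rangle-\mathbf 1\{i=l\}|$, $|\langle\xi_i,e\rangle|$ and $|\rho_j(0)-1|$ are at most $\omega$. Also $|P^0_{ji}|\le L$ and $|\langle g_j,e\rangle|\le L$. If $g_j\ne g_l$, then $|\langle g_j,g_l\rangle|\le2\omega d$.
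- **(G3)** $N_j^k(u)=pn\Phi(u)+O(L\sqrt n)$ for all $u$. Each neuron starts active on at least $cn$ examples of each easy cluster.
- **(G4)** For hard $i$ and all $u$, $\#\{j\in J_a:P^0_{ji}>-u\}=\frac h2\Phi(u)+O(h/n)$. For any examples $i,l$, at least $ch$ neurons of each sign have $P^0_{ji},P^0_{jl}\ge1$.
- **(G5)** There are a constant $\nu\in(0,1/8)$ and sets $S_1,S_{-1}\subset J_+$ with two properties. Every $j\in S_k$ satisfies
$$N_j^k(u)\ge pn\Phi(u)+\sqrt n,\qquad N_j^{-k}(u)\le pn\Phi(u)\qquad(|u|\le1).$$
For every $i\in H_k$, at least $\nu h$ neurons $j\in S_k$ have $P^0_{ji}<0$.
- **(G6)** $|f_0(x_i)|\le L\gamma s$. For most $\xi$, $|f_0(\mu+\xi)|\le L^{1/3}\gamma s$ for all five means $\mu$, and $|f_0(\mu_k+\xi)-f_0(m+\xi)|\le\gamma s/L$. If $s>0$, every interval of length $\gamma sL^{-1/3}$ contains $f_0(m+\xi)$ with probability $o(1)$.

Since $f_0/\gamma$ does not depend on $\alpha$, neither does this event.

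*Proof.* Chebyshev's inequality gives (G1) with probability $1-\delta/2$. Each remaining property fails with probability $o(1)$. For (G2), take a union bound over at most $\exp(3L^{3/2})$ events of probability $e^{-cL^2}$.

Condition on the data and the signs. The polar decomposition of $[\xi_1,\dots,\xi_n]$ gives orthonormal vectors $\hat\xi_i$ with $\|\hat\xi_i-\xi_i\|\le n\omega$. Within each sign class, the variables $\Gamma_{ji}=\langle g_j,\hat\xi_i\rangle$ are i.i.d. standard Gaussians. With high probability, $|P^0_{ji}-\Gamma_{ji}|\le CL\sqrt\varepsilon=o(1/n)$ for all hard $i$, and $|P^0_{ji}-\Gamma_{ji}|\le2$ for all easy $i$. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities now give (G3) and (G4).

Let $S_k$ consist of the positive neurons whose counts, formed from $\Gamma$, satisfy the inequalities of (G5) on $|u|\le2$ with extra slack $\sqrt n$. By Donsker's theorem, the two centered and normalized counts converge to independent Brownian bridges evaluated at $\Phi(u)$. A bridge stays above, or below, any prescribed level on $[\Phi(-2),\Phi(2)]$ with positive probability. With (G1), this gives $\Pr(j\in S_k)\ge c$.

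With probability $1-o(1)$, at least a tenth of the $i\in H_k$ have $\Gamma_{ji}\le-1$. Exchangeability within $H_k$ therefore gives $\Pr(j\in S_k,\ \Gamma_{ji}\le-1)\ge c$ for each $i\in H_k$. Hoeffding's inequality over $j$ proves (G5).

Property (G6) is trivial in the paired scheme. In the independent scheme, $\sum_j(P^0_{ji})^2\le Ch$ for all $i$ with high probability. Hoeffding's inequality over the signs then bounds $f_0(x_i)$. The next two quantities have second moments $O(\gamma^2s^2)$ and $O(\varepsilon\gamma^2s^2)$, so Markov's inequality applies.

Finally, the square of the probability of any interval in question is at most
$$\Pr_{\xi,\xi'}\big(|f_0(m+\xi)-f_0(m+\xi')|\le\gamma sL^{-1/3}\big).$$
The two inputs are nearly orthonormal with probability $1-o(1)$. For such inputs, the difference is $\gamma/h$ times a sum of $h$ i.i.d. centered variables with variance at least $c$ and bounded third absolute moment. By the Berry–Esseen theorem, the displayed probability has expectation $o(1)$. Apply Markov's inequality once more. ∎

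We work on this event from now on.

### A.2 Basic identities

Definition 3.2 and (G2) give
$$P_{ji}=P^0_{ji}+a_jy_i\lambda_{ji}+z_j+k\varphi_j+O(\omega\Lambda_j)\qquad(i\in H_k),\tag{2}$$
$$P_{ji}=P^0_{ji}+a_jy\big(\lambda_{ji}+L^{-2}\Lambda_j(E_y)\big)+a_j\kappa_y\Sigma_j+O(\omega\Lambda_j)\qquad(i\in E_y).\tag{3}$$
For most $\xi$, we have $|\langle\xi,x_i\rangle|\le\omega$ and $|\langle\xi,g_j\rangle|\le L$ for all $i,j$. Then (2) and (3) also hold for the test point, without the term $\lambda_{ji}$.

If neuron $j$ is active on an own example $i$, then (1) gives
$$\dot P_{ji}\ge\rho_j(r_i/2-C\kappa n).\tag{4}$$

The Gram matrix of the inputs has smallest eigenvalue at least $1/2$. Hence
$$\|\Pi x\|^2\le2\sum_i\langle x,x_i\rangle^2.\tag{5}$$

Call a time *frozen* if $\Lambda_*\le d^{1/3}$. We always have $\big|\|u_j\|^2-\|g_j\|^2\big|\le2\Lambda_j(L+\Lambda_j)$. At frozen times, it follows that $|\rho_j-\rho_j(0)|\le Cd^{-2/3}\Lambda_j$ and $\rho_j=1+o(1/n)$. So, if $|\langle g_j,x\rangle|\le2L$ for all $j$,
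$$f_t(x)-f_0(x)=\frac\gamma h\sum_ja_j\rho_j\big[\sigma(\langle u_j,x\rangle)-\sigma(\langle g_j,x\rangle)\big]+O(\gamma\omega\Lambda_*).\tag{6}$$

## B Technical Lemmata

### B.1 Foreign loads

Let $\Lambda_j^E,\Lambda_j^H$ be the total loads of neuron $j$ on its own easy and own hard examples. Let $\bar\Lambda_j^E,\bar\Lambda_j^H$ be the corresponding foreign loads. With $a=a_j$, put
$$Y_j=\kappa_a\Lambda^E_j+L^2\kappa_a^2\Lambda_j^H.$$

**Lemma B.1.** *For all scales and all times,*
$$\bar\Lambda_j^E\le L^2(L+\kappa_{-a}\Lambda_j^H+C\omega\Lambda_j),\qquad\omega\Lambda_j+\varepsilon\bar\Lambda_j^H=o(Y_j+1),\qquad z_j\ge Y_j-o(Y_j+1).$$

*Proof.* The load $\bar\Lambda^E_j$ grows only when some foreign easy preactivation is nonnegative. At such times, (3) gives the first inequality. Its right side is nondecreasing, so it holds at all times.

For a foreign hard example, (2) has $z_j\le2L^4Y_j$ and $|k\varphi_j|\le\varepsilon\bar\Lambda_j^H$. The same argument gives
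$$\bar\Lambda_j^H\le n\big(L+2L^4Y_j+\varepsilon\bar\Lambda_j^H+C\omega\Lambda_j\big).$$
Also $\Lambda_j^E+\Lambda_j^H\le Y_j/\varepsilon^2$. Summing these bounds and absorbing the $o(\Lambda_j)$ terms gives $\Lambda_j\le C(Y_j/\varepsilon^2+nL)$. The second claim follows. For the third, substitute the first two claims into
$$z_j=\kappa_a\Lambda_j^E-\kappa_{-a}\bar\Lambda_j^E+L^2(\kappa_a^2+\kappa_{-a}^2)(\Lambda_j^H-\bar\Lambda_j^H).\qquad∎$$

### B.2 Growth of the loads

Call $t$ *regular* if $L\gamma s\le1$ and one of the following holds:

- (a) $t\le\min\{L^2/(\gamma n),\,L^4/(\varepsilon n)\}$;
- (b) $\gamma\ge\varepsilon$ and $t\le t_{1/d}$.

Put $Z(t)=\min\{nt,L^2/\gamma\}$ and $M=L(1+\gamma s)$.

**Lemma B.2.** *If $\gamma\ge\varepsilon$, then $t_{1/d}<\infty$, and $\Lambda_*\le CnM/\gamma\le d^{1/3}$ until that time. Regular times are frozen. At regular times, initially active own examples remain active, and*
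$$\Lambda_j^E\ge cZ,\quad\Lambda_j(E_\pm)\le CLZ,\quad\Lambda_*\le CnZ,\quad R_i\le C\min\{t,L/\gamma\}\ \text{ for hard }i.$$

*Proof.* First assume $L\gamma s\le1$ and (a). By continuity, these times are frozen and $\lambda_{ji}\le2t$. By (2) and (3), each preactivation has moved by at most $CL^{-2}nt\le C/\gamma$. Thus $|f(x_i)|\le C$ and $r_i\ge c$. By (4), active own examples remain active, and (G3) gives $\Lambda_j^E\ge cnt$. This proves all claims under (a). Since loads are nondecreasing, it also proves $\Lambda_j^E\ge cZ$ under (b).

Now let $\gamma\ge\varepsilon$. Let $t^\sharp$ be the smaller of $d^2M/\gamma$ and the first time at which $\Lambda_*=nLM/\gamma$. The interval $[0,t^\sharp]$ is frozen. We check that activations persist on it.

- If $L\gamma s\le1$, the first paragraph gives $R_i\ge c\min\{t,L^2/(\gamma n)\}$. Hence $\Lambda_*\le Cn^2R_i$ and $\kappa\Lambda_*=o(R_i)$. While an initially active own example stays active, $\lambda_{ji}\ge R_i/2$, so $P_{ji}\ge P^0_{ji}>0$. It therefore never deactivates.
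- If $L\gamma s>1$, then $M/\gamma\le1$ and $\kappa\Lambda_*=o(1)$. So own examples with $P^0_{ji}\ge1$ stay active.

Let $X=R_i$ for hard $i$, and $X=L^{-2}\sum_{l\in E_y}R_l$ for $i\in E_y$. Apply (6) at $x_i$. Every bracket, multiplied by $a_jy_i$, is at least $-C\kappa\Lambda_*$. The own neurons with $P^0_{ji}\ge1$ contribute a further $c\gamma X$ in total, by (G4). Therefore
$$y_if(x_i)\ge c\gamma X-L\gamma s-C\gamma\kappa\Lambda_*\ge c\gamma X-2M.$$
It follows that $\dot X\le ne^{2M-c\gamma X}$. Integration gives $e^{c\gamma X}\le1+cnd^2Me^{2M}$, so $X\le CM/\gamma$.

Thus $\Lambda_*\le2\sum_iR_i\le CnM/\gamma$, which forces $t^\sharp=d^2M/\gamma$. At some time before $t^\sharp$, we must have $\sum_ir_i\le Cn/d^2$. The loss of example $i$ is $-\log(1-r_i)$, so at that time $\widehat{\mathcal L}\le C/d^2$. Hence $t_{1/d}\le t^\sharp$. The remaining bounds follow from $X\le CM/\gamma$, since $M\le2L$ at regular times. ∎

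### B.3 Hard examples are fitted at nearly equal rates

Let $\varphi_*(t)=\max_{j,\,t'\le t}|\varphi_j(t')|$ and $R=\max_{i\in H_1\cup H_{-1}}R_i$. Put
$$\Theta=\varphi_*+C\kappa LZ,\qquad W=\Theta+R(\Theta+1/n)+Ls.$$
Both are nondecreasing. At regular times, $\Theta$ bounds the sum of the last three terms of (2) in absolute value.

**Lemma B.3.** *At regular times, for $i,l\in H_1\cup H_{-1}$,*
$$f(x_i)=\frac\gamma h\sum_j\lambda_{ji}+O\big(\gamma(\Theta+R_i/n+Ls)\big),\qquad\lambda_{ji}\le L+\Theta\quad(j\in J_-),\tag{7}$$
$$|r_i-r_l|\le C\gamma W,\qquad\varphi_*\le C\varepsilon(nW+RL\sqrt n).\tag{8}$$

*Proof.* A positive neuron has been active on $i$ throughout if $P^0_{ji}>\Theta$. Its load on $i$ is zero if $P^0_{ji}<-\Theta$. So
$$\lambda_{ji}=R_i\mathbf 1\{P^0_{ji}>0\}+O\big(R_i/n+R_i\mathbf 1\{|P^0_{ji}|\le\Theta\}\big).$$
For a negative neuron, $\lambda_{ji}$ grows only when $P_{ji}\ge0$, so $\lambda_{ji}\le(P^0_{ji}+\Theta)_+$. Either the neuron has been active throughout, or at some time $P_{ji}\le0$, which gives $\lambda_{ji}\ge P^0_{ji}-\Theta$. So
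$$\lambda_{ji}=\min\{R_i,(P^0_{ji})_+\}+O(\Theta+R_i/n).$$
In both cases, $\sigma(P_{ji})-\sigma(P^0_{ji})=a_j\lambda_{ji}+O(\Theta)$. With (6), this proves (7).

Let $\Psi_+(u)=u/2$, $\Psi_-(u)=\int_0^u\Phi(-v)\,dv$ and $\Psi=(\Psi_++\Psi_-)/2$. Summing the two load formulas over $j$ and using (G4) gives
$$f(x_i)=\gamma\Psi(R_i)+O(\gamma W),\qquad 1/4\le\Psi'\le1/2.$$
If $R_i-R_l>C'W$ for a large constant $C'$, then $f(x_i)>f(x_l)$, so $R_i-R_l$ is decreasing. This difference starts at zero and $W$ is nondecreasing. Hence $|R_i-R_l|\le C'W$, and the bound on $|r_i-r_l|$ follows.

Summing the load formulas over $i\in H_k$ instead, and using (G3), gives
$$\Lambda_j(H_k)=pn\Psi_{a_j}(R)+O(nW+RL\sqrt n)\qquad(k=\pm1).$$
The main terms cancel in $\varphi_j$. ∎

### B.4 The output on test points

Let $F(u)=\mathbb E\,\sigma(u+G)$ with $G\sim\mathcal N(0,1)$, so that $F'=\Phi$. Put
$$D_k=\frac1h\sum_ja_j\big[F(z_j+k\varphi_j)-F(0)\big].$$

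**Lemma B.4.** *At a regular time, $D_0\le-c\kappa Z$. For most $\xi$ and all $k\in\{-1,0,1\}$,*
$$f_t(\mu_k+\xi)=f_0(\mu_k+\xi)+\gamma D_k+O(\gamma\varepsilon Z).\tag{9}$$
*If also $\min\{D_1,D_{-1}\}\le D_0+C(\kappa Z+s)/L$, then $\mathcal E(t)\ge p-o(1)$.*

*Proof.* By Lemma B.2, positive neurons have $z_j\le CL^2\varepsilon Z$, and negative neurons have $z_j\ge c\kappa Z=cL^3\varepsilon Z$. The function $F$ is increasing, with $1/2\le F'\le1$ on $[0,\infty)$. This gives the bound on $D_0$.

Put $b_j=z_j+k\varphi_j$, so that $|b_j|\le C\varepsilon nZ$. Define
$$X_j(\xi)=\sigma(\langle g_j,\mu_k+\xi\rangle+b_j)-\sigma(\langle g_j,\mu_k+\xi\rangle).$$
By (2) and (6), $(f_t-f_0)(\mu_k+\xi)=\frac\gamma h\sum_ja_jX_j+O(\gamma\varepsilon Z)$ for most $\xi$. The means are
$$\mathbb E_\xi X_j=\int_0^{b_j}\Phi\Big(\frac{\langle g_j,\mu_k\rangle+u}{\rho_j(0)}\Big)du=F(b_j)-F(0)+O(|b_j|L\sqrt\varepsilon),$$
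and the error is $o(\varepsilon Z)$.

Gebelein's inequality states that functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. Since $|X_j|\le|b_j|$, (G2) gives
$$\operatorname{Var}_\xi\Big(\frac1h\sum_ja_jX_j\Big)\le C(\varepsilon nZ)^2(1/h+\omega)=o\big((\varepsilon Z)^2\big).$$
Chebyshev's inequality proves (9).

For the last claim, let $k=\pm1$ attain the minimum. The clusters $H_k$ and $H_0$ both have weight $p$. So it suffices to show that $f_t(\mu_k+\xi)>0>f_t(m+\xi)$ has probability $o(1)$. For most $\xi$, this event, (9) and (G6) imply
$$|f_0(m+\xi)/\gamma+D_0|\le C(|D_0|+s)/L.$$
There are three cases.

- If $s=0$, the inequality is impossible for $t>0$, because $D_0<0$. At $t=0$ the event is empty.
- If $s>0$ and $|D_0|\ge\sqrt L\,s$, it forces $|f_0(m+\xi)|\ge\sqrt L\,\gamma s/2$.
- Otherwise, it confines $f_0(m+\xi)$ to a fixed interval of length $C\gamma s/\sqrt L$.

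By (G6), the last two events have probability $o(1)$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4.1

Write $V_j=\|u_j\|$ and $\dot u_j=V_jb_j$, where $b_j=d^{-1/2}a_j\sum_ir_iy_i\sigma'_{ji}x_i$. Then $\dot V_j=\langle b_j,u_j\rangle$, and
$$\frac{d}{dt}\big(V_jV_l-\langle u_j,u_l\rangle\big)=V_l\langle b_j-b_l,u_j\rangle+V_j\langle b_l-b_j,u_l\rangle.$$
The own examples cancel in $b_j-b_l$. Hence
$$\langle b_j-b_l,u_j\rangle=-d^{-1/2}\sum_{i\text{ foreign}}r_i\big(\sigma(P_{ji})-\sigma'_{li}P_{ji}\big)\le0,$$
and the other term is nonpositive by symmetry. The components $(I-\Pi)u_j$ are constant. It follows that
$$Q=\sqrt{1+\|o_j\|^2}\sqrt{1+\|o_l\|^2}-\langle o_j,o_l\rangle$$
is nonincreasing. (In the hyperboloid model, $Q$ is the hyperbolic cosine of the distance between the two neurons.)

By the AM–GM inequality, $Q\le1+\|o_j-o_l\|^2/2\le\cosh\|o_j-o_l\|$. For a lower bound, put $u=\langle o_j,e\rangle$ and $v=\langle o_l,e\rangle$. Split off the components orthogonal to $e$ and apply Cauchy–Schwarz to get
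$$Q\ge\sqrt{1+u^2}\sqrt{1+v^2}-uv=\cosh(\operatorname{arsinh}u-\operatorname{arsinh}v).$$
Use the upper bound at time $t'$ and the lower bound at time $t$. ∎

### C.2 Proof of Lemma 4.2

Put
$$t_0=\frac{L^4}n,\qquad t_1=\frac L{\varepsilon n},\qquad t_2=\frac{L^4}{\varepsilon n},\qquad\Delta=\sqrt n\,t_1.$$
Since $\gamma\le\varepsilon/L^2$, the interval $[0,t_2]$ is regular, with $Z=nt$ and $\Lambda_*\le2nt$.

**Step 1: all own gates open.** By (3), own easy preactivations are at least $cL^{-2}nt-L$, which is positive on $[t_0,t_2]$. Next, $Y_j\ge cL\varepsilon nt$ and $|\varphi_j|\le2\varepsilon nt$. By (2) and Lemma B.1, own hard preactivations are at least $cL\varepsilon nt-2L$, which is positive at $t_1$.

**Step 2: neurons of equal sign are close.** Let $\bar u_a=\sum_{i\in E_a}R_i(t_1)x_i$, which has norm at most $2nt_1$. For $j\in J_a$, the vector $\Pi u_j(t_1)-\bar u_a$ has four parts.

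- The initial weight contributes $\|\Pi g_j\|\le2L\sqrt n$, by (5).
- The hard examples contribute at most $C\sqrt n\,t_1$, since their Gram matrix has norm at most $2$.
- The foreign easy examples contribute at most $2\bar\Lambda_j^E\le Ct_1$, by Lemma B.1.
- The own easy examples contribute at most $Cn(t_0+t_1/n)\le Ct_1$, by Step 1.

The total is $O(\Delta)$. Since $\|(I-\Pi)g_j\|=\sqrt d\,(1+O(\omega))$, neurons of equal sign satisfy $\|o_j(t_1)-o_l(t_1)\|\le C\Delta/\sqrt d=o(1)$.

Now apply Lemma 4.1 in the direction of $\Pi x$, and use $\sinh(\operatorname{arsinh}u+v)\le3u_++2v$ for $v\in[0,1]$. As long as all own gates have stayed open, we obtain
$$\langle\Pi u_l,x\rangle\le C\langle\Pi u_j,x\rangle_++C\Delta\|\Pi x\|\qquad(a_j=a_l,\ x\in\mathbb R^d).\tag{10}$$

**Step 3: no own gate closes.** Put $\mathcal L=n\widehat{\mathcal L}$, $\bar\rho^2=\frac1h\sum_j\rho_j^2$ and $U=\sum_ir_iy_if(x_i)$. Note that $U\le n$. Equation (1) and the chain rule give
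$$\frac{d}{dt}\bar\rho^2=\frac{2U}{\gamma d},\qquad-\dot{\mathcal L}=\frac\gamma h\sum_j\big(\|\dot u_j\|^2+d\dot\rho_j^2\big).\tag{11}$$
We always have $\rho_j\ge\|(I-\Pi)g_j\|/\sqrt d\ge1/2$ and $\sum_ir_i\ge1-e^{-\mathcal L}$. While all own gates are open, the Gram matrix bound therefore gives
$$-\dot{\mathcal L}\ge c\gamma\sum_ir_i^2\ge c\gamma(1-e^{-\mathcal L})^2/n.\tag{12}$$

Suppose there is a first time $t_3>t_1$ at which an own preactivation $P_{ji}$ vanishes. Applying (10) to $x_i$ gives
$$y_if_{t_3}(x_i)\le C\gamma\Delta\bar\rho(t_3).\tag{13}$$
Let $\bar t$ be the smaller of $t_3$ and the first time at which $\mathcal L\le\ell(1)$. Since $\mathcal L(0)\le Cn$, (12) gives $\bar t\le t_1+Cn^2/\gamma$. Then (11) yields
$$\big(\gamma\Delta\bar\rho(\bar t)\big)^2\le\Big(2\gamma^2+\frac{Cn^3}d\Big)\frac{L^2}{\varepsilon^2n}=o(1).\tag{14}$$

If $\bar t=t_3$, then (13) and (14) give $r_i\ge1/3$ just before $t_3$. By (4), the positive quantity $P_{ji}$ is increasing there, a contradiction.

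If $\bar t<t_3$, we use the argument of Lyu and Li (2020). After $\bar t$, every margin is at least $\chi=\ell^{-1}(\mathcal L)\ge1$. Thus $U\ge\chi(1-e^{-\mathcal L})$, and $\bar\rho$ increases. By (11) and Cauchy–Schwarz,
$$(1-e^{-\mathcal L})\dot\chi=-\dot{\mathcal L}\ge2\gamma d\,\dot{\bar\rho}^{\,2}=2U\dot{\bar\rho}/\bar\rho.$$
So $\chi/\bar\rho^2$ is nondecreasing, and $y_if_{t_3}(x_i)\ge\bar\rho(t_3)/\bar\rho(\bar t)$. This contradicts (13) and (14).

The gates therefore stay open forever. Inequality (10) holds for all $t\ge t_1$, and (12) gives $\mathcal L\to0$. ∎

### C.3 Proof of Lemma 4.3

Here $L\gamma s\le\varepsilon$. By Lemma B.2, $t_\eta$ is finite, $[0,t_\eta]$ is regular, and $\Lambda_*\le n/\varepsilon$ on this interval. Also $\kappa LZ\le L^6\varepsilon/\gamma\le1$, so $\Theta\le n+C$. By (7), negative neurons satisfy $|\varphi_j|\le C\varepsilon n^2\le C/n$.

For a positive neuron, put $\zeta_j=\kappa_+\Lambda_j(E_+)$. This quantity is nondecreasing and at most $\zeta:=CL^4\varepsilon/\gamma\le CL^{-2}$. By Lemma B.1, the other terms of $z_j$ are $O(L^8\varepsilon n)$. Thus (2) becomes
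$$P_{ji}=P^0_{ji}+\lambda_{ji}+\zeta_j+k\varphi_j+o(1/n)\qquad(j\in J_+,\ i\in H_k,\ k=\pm1).\tag{15}$$

**Step 1: an equation for the signal field.** Let $T=L^2/(\varepsilon n)$, so that $\gamma T\le L^{-3}$. Until $\min\{T,t_\eta\}$, all hard margins are $O(L^{-3})$, by (2) and (6). The risk is then at least $(3p-o(1))\log2>1/10$. Hence $T<t_\eta$, and hard residuals equal $1/2+O(L^{-3})$ on $[0,T]$.

Fix $i_0\in H_1$ and use the clock $\tau=\varepsilon pnR_{i_0}$. It reaches $(p/2+o(1))L^2$ at time $T$. Let $A_j^k=\sum_{i\in H_k}\sigma'_{ji}$. On $[0,T]$ we have $\gamma W\le C(\gamma T\varphi_*+L^8/n)$. By (8), positive neurons therefore satisfy
$$\frac{d\varphi_j}{d\tau}=\frac{A_j^1-A_j^{-1}}{pn}+\mathrm{err}_j,\qquad|\mathrm{err}_j|\le C\min\{L^{-3},\ \gamma T\varphi_*+L^8/n\}.\tag{16}$$

Lemma B.2 and (15) give $N_j^k(0)\le A_j^k\le N_j^k(\zeta+\varphi_*+1/n)$. Let $c_0=(2\pi)^{-1/2}$. By (G3), the main term in (16) is at most $c_0(\zeta+\varphi_*)+CL/\sqrt n$ in absolute value. Grönwall's inequality gives
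$$\varphi_*\le C(\zeta+L/\sqrt n)\,e^{c_0\tau}\qquad(\tau\le L).$$
Since $\gamma T\zeta\le CL^6/n$ and $\sqrt n\ge L^{10}$, it follows that
$$|\mathrm{err}_j|\le CL^{-2}n^{-1/2}e^{c_0\tau}\qquad(\tau\le L).\tag{17}$$

**Step 2: the initial imbalance is amplified.** Take $j\in S_1$; the case of $S_{-1}$ is symmetric. As long as $\varphi_j\ge-1/n$ has held at all earlier times, (15) gives
$$A_j^1\ge N_j^1(\zeta_j+\varphi_j-1/n),\qquad A_j^{-1}\le N_j^{-1}(\zeta_j+2/n).$$
The second inequality uses that $\zeta_j$ is nondecreasing. By (G5),
$$\frac{A_j^1-A_j^{-1}}{pn}\ge\frac2{\sqrt n}+\Phi\big(\zeta_j+\min\{\varphi_j,\tfrac12\}\big)-\Phi(\zeta_j).\tag{18}$$

Put $c_1=c_0(1-2L^{-2})$. While $\varphi_j\le1/L$, the right side of (18) is at least $n^{-1/2}+c_1\varphi_j$. Integrating (16) with the bound (17) gives, for $\tau\le L$,
$$\varphi_j\ge\frac1{\sqrt n}\Big(\frac{e^{c_1\tau}-1}{c_1}-CL^{-2}\tau e^{c_0\tau}\Big)\ge\frac{e^{c_1\tau}-1}{\sqrt n}.$$
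Here we used $e^{c_0\tau}\le2e^{c_1\tau}$ and $ue^u\le(1+u)(e^u-1)$. Thus $\varphi_j$ stays nonnegative. It reaches $1/L$ before $\tau=L$, because $e^{c_1L}\ge d^{1/3}$.

From then until time $T$, (16) and (18) give $d\varphi_j/d\tau\ge c\min\{\varphi_j,1/2\}$. Consequently, there is a time $T'=O(L/(\varepsilon n))=o(T)$ such that, on $[T',T]$,
$$k\varphi_j\ge2L\qquad(j\in S_k,\ k=\pm1).\tag{19}$$

**Step 3: specialization persists.** Let $t\in[T,t_\eta]$, and suppose that (19) holds on $[T',t]$. By (15), every $j\in S_k$ is active on all of $H_k$ throughout $[T',t]$. Since $R_i\ge T/3$, this gives $\lambda_{ji}=(1+o(1))R_i$ for $i\in H_k$. The same holds for every positive neuron with $P^0_{ji}>0$.

Also $L+\Theta=o(T)$. By (7), (G4) and (G5), every hard positive example therefore satisfies, throughout $[T,t]$,
$$\big(\tfrac14+\nu-o(1)\big)\gamma R_i\le f(x_i)\le\big(\tfrac12+o(1)\big)\gamma R_i.\tag{20}$$

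Let $\vartheta=2/(1+2\nu)\in(1,2)$. If $R_l\ge\vartheta R_i$, then (20) gives $f(x_l)>f(x_i)$, so $R_l-\vartheta R_i$ is decreasing. At time $T$, all these ratios are $1+o(1)$. Hence $R\le\vartheta R_{\min}$ on $[T,t]$, where $R_{\min}=\min_{i\in H_1\cup H_{-1}}R_i$.

A neuron $j\in S_k$ has had $k\varphi_j\ge0$ at all times. So it has nonzero load on at most $N_j^{-k}(\zeta+2/n)\le(1/2+o(1))pn$ examples of $H_{-k}$. Therefore
$$k\varphi_j\ge\varepsilon pn\big(1-\vartheta/2-o(1)\big)R_{\min}\ge c\varepsilon nR\ge cL^2.$$
This strictly improves (19), so by continuity it holds up to $t_\eta$.

At $t_\eta$, the average loss of the hard positive examples is at most $1/4+o(1)<\ell(1)$. One of them thus has margin at least $1$, and (20) gives $t_\eta\ge R\ge1/\gamma$. Since $|S_k|\ge\nu h$, the lemma follows. ∎

### C.4 Proof of Theorem 4.4

**Case 1.** The risk tends to zero by Lemma 4.2. For $t\le t_2$, we have $|D_k-D_0|\le\varphi_*\le2\varepsilon Z\le\kappa Z/L$. So Lemma B.4 gives the error bound at these times.

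Let $t\ge t_2$. Then $Y_j\ge cL^5$ for all $j$. Write $x^k=\mu_k+\xi$. By (2) and Lemma B.1, for most $\xi$,
$$\langle u_j,x^0\rangle\ge Y_j/2\quad\text{for all }j,\qquad\langle u_j,x^{\pm1}\rangle\ge\tfrac12\langle u_j,x^0\rangle\quad\text{for }j\in J_-.$$
By (5), we also have $\|\Pi x^k\|\le C\kappa\sqrt n$, and hence $|\langle(I-\Pi)g_j,x^k\rangle|\le3L$. There are two possibilities.

- All positive neurons are active at both $x^1$ and $x^{-1}$. Then every neuron is active at all three points, and $f(x^0)=\frac12(f(x^1)+f(x^{-1}))$.
- Some positive neuron is inactive at $x^k$, with $k=\pm1$. Then (10) gives, for every positive neuron $l$,
$$\langle u_l,x^k\rangle\le CL+C\Delta\kappa\sqrt n\le CL^4\le\tfrac12\langle u_l,x^0\rangle.$$
Together with the bound for negative neurons, this gives $f(x^k)\le\frac12f(x^0)$.

Both possibilities exclude the sign pattern $+,-,+$. So, for most $\xi$, one of the three points is misclassified, and $\mathcal E(t)\ge p-o(1)$.

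**Case 2.** By Lemma 4.3, $t_\eta$ is finite and $Z(t_\eta)=L^2/\gamma$. Its proof shows that $|z_j|\le C$ for all neurons and $|\varphi_j|\le C$ for negative neurons. Since $F(u)\ge u_+$ and $n\varepsilon/\gamma\ge L^5$, Lemma 4.3 gives $D_{\pm1}\ge cn\varepsilon/\gamma$. By (9) and (G6), for most $\xi$,
$$f(\mu_{\pm1}+\xi)\ge cn\varepsilon-CL^2\varepsilon>0,\qquad f(m+\xi)\le-cL^5\varepsilon+CL^2\varepsilon<0.$$

On an easy test point, (3) shows that each own preactivation has risen by at least $c/\gamma-C\kappa\Lambda_*$. Each foreign one has risen by at most $C\kappa\Lambda_*$. Since $\gamma(L+\kappa\Lambda_*)=o(1)$, equation (6) gives $yf(x)\ge c-o(1)$ for most $\xi$. Thus $\mathcal E(t_\eta)=o(1)$.

**Case 3.** Lemma B.2 gives $t_{1/d}<\infty$. Let $t\le t_{1/d}$.

First suppose that $L\gamma s\le1$, so that $t$ is regular. Then $R\le CL/\gamma$, which gives $\varepsilon n(1+R)\le CL^{-4}$. Substitute the definition of $W$ into (8), and move the term containing $\varphi_*$ to the left. We obtain
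$$\varphi_*\le B_1+B_2,\qquad B_1=C(\kappa Z+s)/L,\qquad B_2=C\varepsilon RL\sqrt n.$$
Since $R\le CZ$, we have $B_2^2\le C(\varepsilon nR)L^2\varepsilon Z\le\varepsilon Z$. The bounds $|F'|,|F''|\le1$ now give
$$\tfrac12(D_1+D_{-1})-D_0\le\min\{\varphi_*,\varphi_*^2\}\le2B_1+4B_2^2\le C(\kappa Z+s)/L.$$
Lemma B.4 yields $\mathcal E(t)\ge p-o(1)$.

Finally, suppose that $L\gamma s>1$. Then $M\le2L^2\gamma s$. By (2), (6) and Lemma B.2, for most $\xi$,
$$|(f_t-f_0)(\mu_k+\xi)|\le C\gamma\kappa\Lambda_*\le C\kappa nM\le\gamma s/L.$$
For most $\xi$, classifying both $\mu_1+\xi$ and $m+\xi$ correctly therefore requires $|f_0(m+\xi)|\le2\gamma s/L$. By (G6), this has probability $o(1)$. Again $\mathcal E(t)\ge p-o(1)$. ∎

### C.5 Proofs of Corollaries 4.5 and 4.6

In Corollary 4.5, Assumption 3.1 holds for every stated $n$. Moreover, $L^6\varepsilon\le n\varepsilon/L^5$ and $L^5n\varepsilon\le1$. The three cases of Theorem 4.4 give the claim.

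In Corollary 4.6, Assumption 3.1 holds for both values of $\beta$. If $\gamma\le d^{-1/10}/L^2$, apply case 1 with $\beta=1/10$. Otherwise $\gamma\ge L^5nd^{-1/5}$, and case 3 applies with $\beta=1/5$. For either task, case 2 provides a successful scale. ∎
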